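\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\un}{\mathsf u}

\begin{document}
\title{Approximate Labeling by Low-Degree Queries and the Nonlinearity of Lossy Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear encoders are optimal for lossless compression but, by a theorem of Ancheta, not for lossy compression. Mazumdar and Pal met this obstacle in the problem of recovering labels from queries, where they compared XOR queries with AND queries. We ask how much nonlinearity is needed. A query has degree $d$ if it is the XOR of any number of functions of $d$ labels each, so it may involve all the labels. We prove that no bounded degree attains the rate-distortion function. For every finite memoryless source, every finite distortion measure and every distortion strictly between the extreme values, the excess rate is $\Omega(1/d^2)$, even with adaptive queries. An excess of $O(\log d/d)$ is achievable. As a consequence, bounded-depth circuits of AND and XOR gates need size exponential in a power of $1/\epsilon$ to encode within $\epsilon$ of the limit. For two labels we determine the optimal number of queries up to an absolute constant factor, for all priors, distortions and degrees. For labeling with outliers and about $d^2$ clusters, we show that the excess $1/d^2$ is attained up to logarithmic factors, whereas queries on $d$ elements lose $\Omega(1/d)$.
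\end{abstract}

\section{Introduction}
Each of $n$ elements carries an unknown random label, and we wish to recover most of the labels by putting few yes/no questions to an oracle. If any question may be asked, this is lossy source coding, and the optimal number of questions per element is Shannon's rate-distortion function $R(\delta)$. The problem changes when the questions have to be simple.

Mazumdar and Pal \cite{MP} studied queries that involve at most $\Delta$ elements, which correspond to \emph{locally encodable} source codes (see also \cite{MM}). They identified two obstacles to approximate recovery. The first is locality itself. For two labels they gave a lower bound on the gap to the rate-distortion function that is exponentially small in $\Delta$ \cite[Theorem~6]{MP}. The second is linearity. For two labels a `same cluster' query is an XOR, and Ancheta \cite{Anc,Mas} had shown that, for unbiased labels, XOR queries of any size do no better than reading some labels and guessing the others. Massey's question whether time sharing is also optimal for biased labels, restated for pairwise queries as \cite[Conjecture~1]{MP}, was recently answered affirmatively by Wu \cite{Wu}. The second obstacle led Mazumdar and Pal to propose AND queries.

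XOR is a polynomial of degree one over $\F_2$, and the pairwise AND has degree two. This suggests a question that contains both obstacles. \emph{Can encoders of degree two, or of any bounded degree, attain the rate-distortion function?} There are reasons to expect that they can. Degree one is enough for lossless compression. For the unbiased binary source it is also enough for the decoder of an optimal lossy code \cite{Gob}. Moreover, the known converses do not apply. The argument of \cite{MP} needs each answer to depend on few labels, and the arguments of \cite{Anc,Wu} need the label vectors consistent with the answers to form a coset. To our knowledge, no lower bound above $R(\delta)$ was known even for quadratic encoders.

We show that the answer is no, for every finite source and distortion measure. Coming within $\epsilon$ of $R(\delta)$ requires degree $\Omega(\epsilon^{-1/2})$. Coding in short blocks, as in \cite{ZYW,MCW}, shows that degree $O(\epsilon^{-1}\log\epsilon^{-1})$ is enough. The necessary degree is therefore polynomial in $1/\epsilon$. Since a query on $\Delta$ elements has degree at most $\Delta$, this also improves the lower bound of \cite{MP} exponentially.

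Our algebraic tools are Razborov's approximation of a conjunction \cite{Raz} and Smolensky's dimension argument for majority \cite{Smo}; see also \cite{KS,Sri}. Cohen and Tal \cite{CT} and Remscrim \cite{Rem} applied such tools to the solution sets of polynomial systems, in the study of randomness extractors. We use them to show that a source conditioned on such a set is exponentially far from the posterior distributions that an optimal code must have.

\section{Problem Setup and Information Theoretic View}
The label vector $\bX=(X_1,\dots,X_n)$ has independent entries with a common distribution $P$ of full support on a finite set $\cX$. A reconstruction $\hat\bX$ has entries in a finite set $\hat\cX$. Its distortion is $\frac1n\sum_i\E\rho(X_i,\hat X_i)$, where $\rho:\cX\times\hat\cX\to[0,\infty)$ is given. The main example is the Hamming distortion, which counts wrong labels. Logarithms are to base two, $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence, $\wt$ is the Hamming weight, and $H(x)$ for a scalar $x$ is the binary entropy function.

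\begin{definition}
A query $Q:\cX^n\to\F_2$ has \emph{degree} at most $d$ if it is the XOR of functions that each depend on at most $d$ labels. A \emph{variety of degree $d$} is the set of common zeros of any number of such queries.
\end{definition}

For $\cX=\F_2$ this is the usual degree of a polynomial. Taking XORs does not increase the degree, and the degree of a product is at most the sum of the degrees. If each label is either fixed or restricted to two values, a query of degree $d$ becomes a polynomial of degree at most $d$ in the remaining binary choices.

A \emph{scheme of degree $d$} asks $m$ queries of degree at most $d$ and computes $\hat\bX$ from the answers $\bY\in\F_2^m$. The queries and the decoder may use a random seed $U$ independent of $\bX$, and each query may depend on the earlier answers. Let $R_d(\delta)$ be the infimum of all $R$ such that, for every $\eta>0$, some scheme of degree $d$, for some $n$, has $m\le(R+\eta)n$ and distortion at most $\delta+\eta$. \textbf{Our lower bounds on $R_d$ allow adaptive queries, and all our schemes are nonadaptive.}

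\paragraph{Information theoretic view}
With unrestricted queries the optimal rate is
\[
R(\delta)=\min\{I(X;\hat X):\E\rho(X,\hat X)\le\delta\}.
\]
We call $R_d(\delta)-R(\delta)$ the \emph{redundancy}. Put $\delta_{\min}=\E\min_b\rho(X,b)$ and $\delta_{\max}=\min_b\E\rho(X,b)$. No distortion below $\delta_{\min}$ is possible, and $R(\delta)>0$ for $\delta_{\min}\le\delta<\delta_{\max}$.

For a fixed seed, the label vectors that produce a given answer string form a variety of degree $d$. This is true also for adaptive schemes, because the answer string determines which queries were asked. The posterior distribution of $\bX$ is the prior conditioned on this variety. In a nearly optimal code, on the other hand, the posterior must be close to a product distribution tilted towards $\hat\bX$. Our converse rests on the conflict between these two descriptions.

\paragraph{Contributions}
The results are as follows.

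\noindent 1. General labels (Sec.~\ref{sec:general}): For every $P$, $\rho$ and $\delta\in(\delta_{\min},\delta_{\max})$, the redundancy is $\Omega(1/d^2)$ and $O(\log d/d)$. The lower bound is our main result.

\noindent 2. Circuits of AND and XOR gates (Sec.~\ref{sec:circuits}): Queries computed by circuits of depth $h$ need size $2^{\Omega(\epsilon^{-1/(2h)})}$ to reach redundancy $\epsilon$, whatever the number of elements.

\noindent 3. Two labels (Sec.~\ref{sec:two}): For $\mathrm{Ber}(p)$ labels and Hamming distortion, $R_d(\delta)$ is within an absolute constant factor of $\max\{R(\delta),2(p-\delta)/d\}$.

\noindent 4. Many labels and outliers (Sec.~\ref{sec:outliers}): For labeling with outliers and about $d^2$ clusters, the redundancy is $d^{-2}$ up to logarithmic factors. This is almost quadratically smaller than what queries on $d$ elements can achieve.

For a fixed source we do not determine the exponent of $d$, which lies between one and two. We show in Sec.~\ref{sec:gap} that a lower bound with a smaller exponent for unbiased binary labels would pass the square-root barrier for probabilistic polynomials.

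\section{Main results and techniques}
\subsection{General labels and approximate recovery}\label{sec:general}

\begin{theorem}\label{thm:main}
For every $P$, $\rho$ and $\delta\in(\delta_{\min},\delta_{\max})$ there is $c>0$ such that, for all $d\ge1$,
\[
\frac{c}{d^2}\ \le\ R_d(\delta)-R(\delta)\ \le\ \frac{\log(dR(\delta)+1)+4}{d}.
\]
\end{theorem}

The endpoints have to be excluded. At $\delta_{\max}$ no query is needed, and at zero Hamming distortion degree one is optimal.

\subsubsection{Querying scheme}
The upper bound follows from known techniques. We first record that entropy coding does not increase the degree.

\begin{lemma}\label{lem:hash}
Let $G:\cX^\ell\to\F_2^r$ be a random map, independent of $\bX\sim P^\ell$, whose coordinates have degree at most $d$. If distortion $\delta$ can be achieved from $G$ and $G(\bX)$, then $R_d(\delta)\le H(G(\bX)\mid G)/\ell$.
\end{lemma}
\begin{proof}
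Write $H_0=H(G(\bX)\mid G)$, and apply independent copies of $G$ to $K$ disjoint blocks. By the law of large numbers, with probability $1-o(1)$ as $K\to\infty$ the concatenated output lies in a list of at most $2^{K(H_0+\eta)}$ strings determined by the maps. Query $\lceil K(H_0+2\eta)\rceil$ uniformly random XORs of the output bits. These queries have degree at most $d$. They exclude all wrong members of the list with probability at least $1-2^{-K\eta}$. Since $\rho$ is bounded, failures add $o(1)$ to the distortion.
\end{proof}

The strong functional representation lemma \cite{LE} states that, for any pair $(A,B)$ with $I=I(A;B)<\infty$, there is a variable $U$ independent of $A$ such that $B$ is a function of $(A,U)$ and $H(B\mid U)\le I+\log(I+1)+4$. Apply it to $d$ independent copies of a pair $(X,\hat X)$ attaining $R(\delta)$. Every function of $d$ labels has degree at most $d$, so Lemma~\ref{lem:hash} gives the upper bound of Theorem~\ref{thm:main}.

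\subsubsection{Lower bound (converse)}
We prove a stronger statement. It holds for every $n$, and it allows the decoder to receive a further message $\bW$ of arbitrary complexity, which is charged twice.

\begin{theorem}\label{thm:converse}
For every $P$, $\rho$ and $\delta\in(\delta_{\min},\delta_{\max})$ there are $c_0>0$ and $\sigma\ge0$ such that the following holds for all $n,d\ge1$ and $\eta\ge0$. Let $\bY$ be the answers in a scheme of degree $d$ with seed $U$, and let $\bW$ be any finite-valued function of $(\bX,U)$. If a function $\hat\bX$ of $(\bY,\bW,U)$ has distortion at most $\delta+\eta$, then
\[
H(\bY\mid U)+2H(\bW\mid\bY,U)\ \ge\ n\Big(1+\frac{c_0}{d^2}\Big)\big(R(\delta)-\sigma\eta\big).
\]
\end{theorem}

The proof is in Section~\ref{sec:proofconverse}. Taking $\bW$ constant, using $H(\bY\mid U)\le m$ and letting $\eta\to0$ gives the lower bound of Theorem~\ref{thm:main}, with $c=c_0R(\delta)$.

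\subsection{Circuits of AND and XOR gates}\label{sec:circuits}
Now let each query be a circuit with gates of unbounded fan-in, whose inputs are Boolean functions of single labels. XOR and NOT gates are free. The \emph{size} is the number of AND and OR gates, and the \emph{depth} is the largest number of these on a path. Such a query can have degree $n$.

We use Razborov's approximation \cite{Raz}. Given $Q_1,\dots,Q_M$, let $L_1,\dots,L_s$ be the XORs of $s$ independent uniformly random subsets of them, and put
\begin{equation}\label{eq:raz}
F=\prod_{j=1}^s(1+L_j).
\end{equation}
At a point where all the $Q_i$ vanish, $F=1$. At any other point, $F=1$ with probability $2^{-s}$.

\begin{theorem}\label{thm:circuits}
For every $P$, $\rho$ and $\delta\in(\delta_{\min},\delta_{\max})$ there is $c'>0$ with the following property. Let $0<\epsilon\le\frac12$ and $S,h\ge1$. If distortion $\delta$ is achieved by $m\le n(R(\delta)+\epsilon)$ nonadaptive queries, each of size at most $S$ and depth at most $h$, then
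\[
S\ \ge\ \frac{\epsilon^2}{2}\,2^{(c'/\epsilon)^{1/(2h)}}.
\]
\end{theorem}
\begin{proof}
Let $\bW$ be the true answers. Replace every AND and OR gate by \eqref{eq:raz}, with suitable negations and $s=\lceil\log(S/\epsilon^2)\rceil$, and include the random choices in the seed. The new queries have degree at most $s^h$, and their answers satisfy $\Pr(Y_j\ne W_j)\le\epsilon^2$. Hence $H(\bW\mid\bY,U)\le mH(\epsilon^2)\le2\epsilon m$. Theorem~\ref{thm:converse} gives
\[
(1+4\epsilon)(R(\delta)+\epsilon)\ge(1+c_0s^{-2h})R(\delta).
\]
Thus $s^{2h}\ge c'/\epsilon$ with $c'=c_0R(\delta)/(4R(\delta)+3)$. Finally, $s\le\log(2S/\epsilon^2)$.
\end{proof}

In particular, encoders of polynomial size and depth $h$ have redundancy $\Omega((\log n)^{-2h})$. For lossless compression, a single layer of XOR gates already has redundancy $n^{-1/2+o(1)}$ with vanishing error probability.

\subsection{Two labels and approximate recovery}\label{sec:two}
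Let the labels be $\mathrm{Ber}(p)$ with $p\le\frac12$, and use the Hamming distortion. Then $R(\delta)=H(p)-H(\delta)$ for $\delta\le p$. Guessing zero everywhere makes $pn$ errors on average. The next theorem shows that a query of degree $d$ removes at most $d/2$ errors on average. Up to a constant factor, this is the only obstruction besides Shannon's.

\begin{theorem}\label{thm:two}
For all $0\le\delta<p\le\frac12$ and $d\ge1$,
\[
M\le R_d(\delta)\le408\,M,\qquad\text{where }M=\max\Big\{H(p)-H(\delta),\ \frac{2(p-\delta)}{d}\Big\}.
\]
\end{theorem}

For $p=\frac12$ and $d=1$, the bound $R_d(\delta)\ge(1-2\delta)/d$ is Ancheta's theorem. The proof uses the following form of Smolensky's dimension argument \cite{Smo}. Write $B(v,r)$ for the Hamming ball with center $v$ and radius $r$.

\begin{lemma}\label{lem:balls}
Let $F:\F_2^N\to\F_2$ have degree at most $g$, and let $S=\{z:F(z)=1\}$. For all $v,v'\in\F_2^N$ and all integers $r\ge0$,
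\begin{equation}\label{eq:balls}
|S\cap B(v',r+g)|\ge|S\cap B(v,r)|.
\end{equation}
If $S$ is nonempty, the average distance of its points from any $v$ is at least $(N-g)/2$.
\end{lemma}
\begin{proof}
Restriction to a ball of radius $r$ is a bijection from the functions of degree at most $r$ to all functions on that ball. Indeed, translation preserves degree, and for the ball centered at zero the matrix of monomial values is unitriangular.

Consider the vector space $\mathcal L=\{FG:\deg G\le r\}$. Its restriction to $S\cap B(v,r)$ is onto, so $\dim\mathcal L\ge|S\cap B(v,r)|$. A member of $\mathcal L$ that vanishes on $S\cap B(v',r+g)$ vanishes on the whole of that ball. It has degree at most $r+g$, so it is zero. Thus $\dim\mathcal L\le|S\cap B(v',r+g)|$, which proves \eqref{eq:balls}.

Let $Z$ be the distance from $v$ to a uniform point of $S$, and take $v'$ to be the complement of $v$. Then \eqref{eq:balls} says that $\Pr(N-g-Z\le r)\ge\Pr(Z\le r)$. This holds trivially for $r<0$ too, so $N-g-\E Z\le\E Z$.
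\end{proof}

The last assertion is closely related to the $O(g)$ bound on the first Fourier level of a polynomial in \cite{CHLT}.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Lower bound.} Generate $\bX$ as follows. Put each element in a set $T$ independently with probability $2p$, give the elements of $T$ uniform labels, and give the others label zero. Fix $T$, the seed and the answers $y$, and let $Q_1,\dots,Q_m$ be the queries asked. The labels in $T$ are then uniform on the set where $\prod_j(1+Q_j+y_j)=1$. This product has degree at most $dm$. By Lemma~\ref{lem:balls}, the decoder makes at least $(|T|-dm)/2$ errors on average. Taking expectations, the distortion is at least $p-dm/(2n)$. Together with $R_d\ge R$, this gives $R_d(\delta)\ge M$.

\emph{Upper bound.} Put $\theta=\frac12-\delta+\frac1d$. Since $H'(x)\ge4(\frac12-x)$ on $(0,\frac12]$, we have $R(\delta)\ge2(p-\delta)(\frac12-\delta)$, and therefore
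\begin{equation}\label{eq:theta}
(p-\delta)\theta\le M.
\end{equation}
Recovering a fraction $1-\delta/p$ of the labels by XOR queries and guessing zero elsewhere has rate $(p-\delta)H(p)/p$. If $p<\frac14$, then $H(p)/p\le\log(e/p)\le3H'(p)$, so by concavity this rate is at most $3R(\delta)$. If $p\ge\frac14$ and $\theta>\frac1{24}$, it is at most $4(p-\delta)\le96M$.

It remains to treat $p\ge\frac14$ and $\theta\le\frac1{24}$. Take a block of $\ell=\lfloor(24\theta)^{-2}\rfloor$ elements, and let $\xi$ be its weight minus $\ell/2$. There is a query of degree at most $d$ that equals $\mathbf 1\{\xi>0\}$ whenever $|\xi|\le d/2$. To see this, note that by Newton's formula and Vandermonde's identity, an integer-valued function on $d+1$ consecutive integers $w$ is an integer combination of $\binom w0,\dots,\binom wd$. Also, $\binom{\wt(x)}{j}$ is the elementary symmetric polynomial of degree $j$. Reducing modulo two gives the query.

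Assign the answer as the label of every element of the block. This makes at most $\ell/2-|\xi|+4\xi^2/d$ errors, also when $|\xi|>d/2$. We have $\E\xi^2\le\ell/4+\theta^2\ell^2\le\ell/2$. Let $\zeta$ be the difference of two independent copies of $\xi$, and let $v=2p(1-p)\ge\frac13$. Then $\E\zeta^2=\ell v$ and $\E\zeta^4=\ell v+3\ell(\ell-1)v^2\le3\ell^2v^2$. By H\"older's inequality,
\[
2\E|\xi|\ge\E|\zeta|\ge\frac{(\E\zeta^2)^{3/2}}{(\E\zeta^4)^{1/2}}\ge\frac{\sqrt\ell}{3}.
\]
The expected number of errors in the block is thus at most
\[
\frac\ell2-\frac{\sqrt\ell}{6}+\frac{2\ell}{d}\le p\ell+2\theta\ell-\frac{\sqrt\ell}{6}\le p\ell-\frac{\sqrt\ell}{12}.
\]
Use such blocks on a fraction $12(p-\delta)\sqrt\ell\le\frac12$ of the elements, and guess zero elsewhere. The distortion is at most $\delta$. Since $\ell\ge(24\theta)^{-2}/2$, the rate is $12(p-\delta)/\sqrt\ell\le408(p-\delta)\theta$, and \eqref{eq:theta} finishes the proof.
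\end{proof}

\begin{remark}
Suppose that each answer is flipped independently with probability $q<\frac12$. Equivalently, it is replaced by a fair coin with probability $2q$. Putting these replacements in the seed, the same proof gives $m\ge2(p-\delta)n/((1-2q)d)$. Theorem~\ref{thm:main}, however, does not extend to all noisy oracles: for $p=\frac12$ and $q=\delta$, asking for each label once is optimal.
\end{remark}

\subsection{Many labels and recovery with outliers}\label{sec:outliers}
The scheme behind Theorem~\ref{thm:main} quantizes $d$ labels at a time. We now give a problem in which degree $d$ is enough to quantize almost $d^2$ labels at a time.

There are $k=2^t$ clusters, named by the elements of the field $\F_k$. Each element is an outlier, with label $*$, with probability $\frac12$. Otherwise its label is uniform in $\F_k$. The decoder assigns a cluster to every element and is not charged for outliers, so $\rho(x,b)=\mathbf 1\{x\notin\{b,*\}\}$ for $b\in\F_k$. This is the erasure quantization problem of \cite{MY,MWZ}, and $R(0)=t/2$.

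\begin{theorem}\label{thm:outliers}
There is an absolute constant $C$ such that, in the outlier problem with $t,d\ge1$ and $d^2\le2^t$,
\[
\frac{2^{-14}}{d^2}\ \le\ R_d(0)-R(0)\ \le\ \frac{Ct^4}{d^2}.
\]
If instead every query involves at most $\Delta$ elements, the redundancy is at least $1/(4\Delta)$, even for adaptive schemes.
\end{theorem}

For $d\ge2$ and $t=\lceil2\log d\rceil$, the two bounds on the redundancy differ by a factor $O(\log^4d)$. The exponent two is therefore exact for this family, in which the number of clusters grows with $d$. The proof is in Section~\ref{sec:proofoutliers}.

\subsection{The exponent for a fixed source}\label{sec:gap}
The \emph{probabilistic degree} of a Boolean function is the least degree of a random polynomial over $\F_2$ that agrees with it at each input with probability at least $\frac23$. For functions of $\ell$ bits in $\mathrm{P}^{\mathrm{NP}}$, we know of no lower bound polynomially larger than the $\Omega(\sqrt\ell)$ of \cite{Smo}. Larger bounds are known in the class $\mathrm{E}^{\mathrm{NP}}$ \cite{Vio}.

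\begin{proposition}
Consider unbiased binary labels, Hamming distortion and a rational $\delta\in(0,\frac12)$. If $R_d(\delta)-R(\delta)=\Omega(d^{-\alpha})$ for some $0<\alpha<2$, then a function in $\mathrm{P}^{\mathrm{NP}}$ on $O(\ell)$ bits has probabilistic degree at least $\ell^{1/\alpha-o(1)}$.
\end{proposition}
\begin{proof}
Let $r$ be the least integer with $2^r|B(0,\delta\ell)|\ge\ell2^\ell$, so that $r=\ell R(\delta)+O(\log\ell)$. The input of the function consists of a binary $\ell\times r$ Toeplitz matrix $A$, vectors $b,x\in\F_2^\ell$ and an index $j$. The output is bit $j$ of the lexicographically first $y$ with $\wt(Ay+b+x)\le\delta\ell$, or zero if there is no such $y$. This function is in $\mathrm{P}^{\mathrm{NP}}$. Let $g$ be its probabilistic degree.

For uniform $A$ and $b$, the words $Ay+b$ are uniform and pairwise independent. By Chebyshev's inequality, a suitable $y$ exists with probability at least $1-1/\ell$. A majority vote computes each bit of $y$ with error $\ell^{-2}$ in degree $d=O(g\log\ell)$. These $r$ queries give distortion at most $\delta+O(1/\ell)$. Reading a fraction $O(1/\ell)$ of the blocks in full brings the distortion down to $\delta$. Hence $R_d(\delta)-R(\delta)=O(\log\ell/\ell)$, and the claim follows.
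\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{sec:proofconverse}
Let $\un$ denote the uniform distribution on $\F_2^N$. We first show that a dense variety has many points of large weight, however many equations define it.

\begin{lemma}\label{lem:tail}
Let $0<a\le1/(16d)$, and let $N$ be sufficiently large in terms of $a$ and $d$. If $V\subseteq\F_2^N$ is a variety of degree $d$ with $\un(V)\ge2^{-a^2N}$, then
\[
\un\big(V\cap\{\wt\ge N/2+aN/2\}\big)\ge2^{-7a^2N}.
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:raz} to the equations of $V$, with $s=\lceil7a^2N\rceil$. For some choice of the subsets, we get a polynomial $F$ of degree at most $ds$ such that $S=\{F=1\}$ contains $V$ and $\un(S\setminus V)\le2^{-7a^2N}$.

Let $r=\lceil(\frac12-a)N\rceil$. Since $H(\frac12-a)\ge1-4a^2$, for large $N$ we have
\[
\un(B(0,r))\ge\frac{2^{-4a^2N}}{N+1}\ge2^{-5a^2N}.
\]
In \eqref{eq:balls}, take $v'$ to be the all-one vector and average over a uniform $v$. This gives
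\[
\un\big(S\cap\{\wt\ge N-r-ds\}\big)\ge\un(S)\,\un(B(0,r))\ge2^{-6a^2N}.
\]
For large $N$,
\[
N-r-ds\ge N/2+aN-7da^2N-d-1\ge N/2+aN/2.
\]
Removing $S\setminus V$ leaves measure at least $2^{-6a^2N}-2^{-7a^2N}\ge2^{-7a^2N}$.
\end{proof}

If points of large weight are favored exponentially, the points found in Lemma~\ref{lem:tail} outweigh those near the middle layer. We express this through the affinity $\mathcal A(\mu,\nu)=\sum_z\sqrt{\mu(z)\nu(z)}$. For $\lambda>0$ put
\[
\kappa(\lambda,d)=2^{-13}\min\{\lambda,1/d\}^2.
\]

\begin{lemma}\label{lem:cube}
Let $N\ge0$, let $V\subseteq\F_2^N$ be a nonempty variety of degree $d$, and let $\omega$ be the distribution on $V$ proportional to $2^{\lambda\wt(z)}$. Then $\mathcal A(\un,\omega)^2\le2^{-\kappa(\lambda,d)N}$.
\end{lemma}
\begin{proof}
The case $N=0$ is trivial. Put $a=\min\{\lambda,1/d\}/32$, so that $\kappa(\lambda,d)=a^2/8$. Assume first that $N$ is large enough for Lemma~\ref{lem:tail}, and let $E=\{\wt\le N/2+aN/4\}$. The Cauchy--Schwarz inequality on $E^c$ and on $E\cap V$ gives
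\[
\mathcal A(\un,\omega)\le\sqrt{\un(E^c)}+\sqrt{\un(V)\,\omega(E)}.
\]
By Hoeffding's inequality, $\un(E^c)\le2^{-a^2N/8}$. If $\un(V)\ge2^{-a^2N}$, then Lemma~\ref{lem:tail} and $\lambda\ge32a$ give
\[
\omega(E)\le\frac{2^{\lambda(N/2+aN/4)}}{2^{-7a^2N}\,2^{\lambda(N/2+aN/2)}}=2^{7a^2N-\lambda aN/4}\le2^{-a^2N}.
\]
So $\un(V)\omega(E)\le2^{-a^2N}$ whatever the value of $\un(V)$, and
\begin{equation}\label{eq:large}
\mathcal A(\un,\omega)\le2\cdot2^{-a^2N/16}.
\end{equation}

Now let $N\ge1$ be arbitrary. The power $V^j\subseteq\F_2^{jN}$ is a variety of degree $d$, its distribution is $\omega^{\otimes j}$, and the corresponding affinity is $\mathcal A(\un,\omega)^j$. Apply \eqref{eq:large} to $V^j$, take $j$th roots and let $j\to\infty$.
\end{proof}

Next we pass to general labels. Call a distribution $\nu_i$ on $\cX$ \emph{$(\beta,\lambda)$-tilted}, where $\beta,\lambda>0$, if there are letters $x_i^0,x_i^1$ with
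\[
\nu_i(x_i^0)\ge\beta,\qquad\nu_i(x_i^1)\ge\beta,\qquad\frac{P(x_i^1)}{\nu_i(x_i^1)}=2^\lambda\,\frac{P(x_i^0)}{\nu_i(x_i^0)}.
\]

\begin{lemma}\label{lem:key}
Let $\nu=\nu_1\otimes\dots\otimes\nu_n$, where $N$ of the factors are $(\beta,\lambda)$-tilted. Let $V\subseteq\cX^n$ be a nonempty variety of degree $d$, and let $\mu=P^n(\cdot\mid V)$. Then every distribution $\pi$ on $\cX^n$ satisfies
\[
D(\pi\|\nu)+D(\pi\|\mu)\ge\beta\,\kappa(\lambda,d)\,N.
\]
\end{lemma}
\begin{proof}
Write $\kappa=\kappa(\lambda,d)$. Pass $x\in\cX^n$ through the following channel, which acts independently on the coordinates. At each of the $N$ tilted coordinates, if $x_i\in\{x_i^0,x_i^1\}$, erase $x_i$ with probability $\beta/\nu_i(x_i)$. Leave everything else unchanged. Let $x'$ be the output, and let $T$ be the set of erased coordinates. Write $\nu'$ and $\mu'$ for the laws of $x'$ when the input has law $\nu$ and $\mu$ respectively. Under $\nu'$, the size $|T|$ is $\mathrm{Binomial}(N,2\beta)$.

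Fix an output $x'$ that is possible under both laws. Identify the inputs that can produce it with $z\in\F_2^T$, by setting $x_i=x_i^{z_i}$ for $i\in T$. Then $\nu(\cdot\mid x')$ is uniform on $\F_2^T$, while
\[
\mu(x\mid x')\ \propto\ \mathbf 1\{x\in V\}\prod_{i\in T}\frac{P(x_i)}{\nu_i(x_i)}\ \propto\ \mathbf 1\{x\in V\}\,2^{\lambda\wt(z)}.
\]
The restriction of $V$ to this cube is a nonempty variety of degree $d$, so Lemma~\ref{lem:cube} applies. Since the same channel is used for both input laws,
\[
\mathcal A(\nu,\mu)=\sum_{x'}\sqrt{\nu'(x')\mu'(x')}\;\mathcal A\big(\nu(\cdot\mid x'),\mu(\cdot\mid x')\big).
\]
By the Cauchy--Schwarz inequality and $1-2^{-\kappa}\ge\kappa/2$,
\[
\mathcal A(\nu,\mu)^2\le\E_{\nu'}2^{-\kappa|T|}=\big(1-2\beta(1-2^{-\kappa})\big)^N\le2^{-\beta\kappa N}.
\]
We may assume that both divergences are finite. Jensen's inequality then gives
\[
D(\pi\|\nu)+D(\pi\|\mu)=-2\,\E_\pi\log\frac{\sqrt{\nu\mu}}{\pi}\ge-2\log\mathcal A(\nu,\mu)\ge\beta\kappa N.\qedhere
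\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We use the dual characterization of the rate-distortion function \cite[Sec.~9.4]{Gal}, \cite{Csi}. For $\delta>\delta_{\min}$, there are $\sigma\ge0$ and $\psi:\cX\to\mathbb R$ such that the functions $\phi_b(x)=\psi(x)-\sigma\rho(x,b)$ satisfy
\begin{equation}\label{eq:dual}
\E\psi(X)-\sigma\delta=R(\delta),\qquad\E\,2^{\phi_b(X)}\le1\quad\text{for all }b\in\hat\cX.
\end{equation}
Define distributions
\begin{equation}\label{eq:nu}
\nu^b(x)=\frac{P(x)2^{\phi_b(x)}}{\E\,2^{\phi_b(X)}}\ \ge\ P(x)2^{\phi_b(x)}.
\end{equation}
Let $J$ be the set of $b$ for which $\phi_b$ is not constant. For $b\notin J$, \eqref{eq:dual} gives $\phi_b\le0$. A pair $(X,\hat X)$ with distortion at most $\delta$ has $\E\phi_{\hat X}(X)\ge R(\delta)>0$, so $J$ is nonempty. Put
\[
\beta=\min_{b,x}\nu^b(x),\qquad K=\max_{b,x}|\phi_b(x)|,\qquad\lambda_b=\max_x\phi_b(x)-\min_x\phi_b(x),
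\]
and $\lambda_0=\min\{1,\min_{b\in J}\lambda_b\}$. The numbers $\beta,K,\lambda_0$ are positive. For $b\in J$, the distribution $\nu^b$ is $(\beta,\lambda_b)$-tilted: take $x^0$ to maximize $\phi_b$ and $x^1$ to minimize it. Also $\kappa(\lambda_b,d)\ge2^{-13}\lambda_0^2/d^2$. Set
\[
c_0=\frac{2^{-13}\beta\lambda_0^2}{K|J|}.
\]

Fix the seed, and fix a possible value $(y,w)$ of $(\bY,\bW)$. Let $\hat x$ be the corresponding reconstruction, and let $M$ be the number of $i$ with $\hat x_i\in J$. Some letter of $J$ occurs at least $M/|J|$ times in $\hat x$. We apply Lemma~\ref{lem:key} to its positions, with
\[
V=\{\bY=y\},\qquad\nu=\nu^{\hat x_1}\otimes\dots\otimes\nu^{\hat x_n},\qquad\pi=P^n(\cdot\mid\bY=y,\bW=w).
\]
Here $D(\pi\|\mu)=-\log\Pr(w\mid y)$, and by \eqref{eq:nu},
\[
D(\pi\|\nu)\le-\log\Pr(y,w)-\Gamma,\qquad\text{where }\Gamma=\E_\pi\sum_i\phi_{\hat x_i}(X_i)\le KM.
\]
The lemma therefore gives
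\[
-\log\Pr(y,w)-\log\Pr(w\mid y)\ \ge\ \Gamma+\frac{c_0}{d^2}KM\ \ge\ \Big(1+\frac{c_0}{d^2}\Big)\Gamma.
\]
Average over $(y,w)$ and the seed. The left side becomes $H(\bY\mid U)+2H(\bW\mid\bY,U)$. By \eqref{eq:dual} and the distortion constraint, the average of $\Gamma$ is at least $n(R(\delta)-\sigma\eta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:outliers} and comparison with local queries}\label{sec:proofoutliers}

\paragraph{Lower bound}
Consider a scheme of degree $d$ with distortion at most $\eta\le\frac12$. Let $W_i=\hat X_i$ if $X_i=*$, and $W_i=X_i$ otherwise. Then $\bW$ differs from $\hat\bX$ exactly where the decoder errs. By Fano's inequality, $H(\bW\mid\bY,U)\le n(H(\eta)+\eta t)$.

Fix the seed and $(y,w)$, and define $V$ and $\pi$ as in the last proof. Let $\nu_i$ be uniform on $\{w_i,*\}$. It is $(\frac12,t)$-tilted, with $x_i^0=w_i$ and $x_i^1=*$. On the support of $\pi$ we have $\log(\nu(x)/P^n(x))=t\,|\{i:x_i\ne*\}|$. Averaging Lemma~\ref{lem:key} as before gives
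\[
m+2n(H(\eta)+\eta t)\ \ge\ \frac{nt}{2}+\frac{2^{-14}n}{d^2}.
\]
Now let $\eta\to0$.

\paragraph{Querying scheme}
We use the Reed--Solomon quantizer of Martinian, Wornell and Zamir \cite{MWZ}, and show that it can be computed with small degree. Take a block of $\ell\le k$ elements and distinct points $\alpha_1,\dots,\alpha_\ell\in\F_k$. Let $I$ be the set of elements that are not outliers. Let $f$ be the polynomial over $\F_k$ of degree less than $|I|$ with $f(\alpha_i)=X_i$ for $i\in I$, where $f=0$ if $I$ is empty. Put $\hat X_i=f(\alpha_i)$. Given $|I|$, there are $k^{|I|}$ choices of $f$, so
\begin{equation}\label{eq:rs}
H(\hat\bX)\le t\ell/2+\log(\ell+1).
\end{equation}

Write $s_i=\mathbf 1\{i\in I\}$. Let $\bar X_i=X_i$ for $i\in I$, and $\bar X_i=0$ otherwise. Lagrange's formula reads
\begin{equation}\label{eq:lagrange}
\hat X_i=\bar X_i+(1-s_i)\sum_{j\ne i}\bar X_j\prod_{r\ne i,j}\Big(\frac{\alpha_i-\alpha_r}{\alpha_j-\alpha_r}\Big)^{s_r}.
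\end{equation}
Let $\gamma$ generate the multiplicative group of $\F_k$. Each ratio in \eqref{eq:lagrange} is nonzero, so it is a power of $\gamma$ with an exponent $\sum_{\tau=0}^{t-1}2^\tau e_{ijr\tau}$, where $e_{ijr\tau}\in\{0,1\}$. The product in \eqref{eq:lagrange} then equals
\[
\prod_{\tau=0}^{t-1}\gamma^{2^\tau w_{ij\tau}},\qquad\text{where }w_{ij\tau}=\sum_{r\ne i,j}e_{ijr\tau}s_r\in\mathbb Z.
\]
Identify $\F_k$ with $\F_2^t$ as a vector space. Each binary coordinate of each factor $\gamma^{2^\tau w_{ij\tau}}$ is a symmetric Boolean function of a subset of $s_1,\dots,s_\ell$. There are at most $\ell^2t^2\le k^4$ such functions.

Alman and Williams \cite{AW} proved that for every symmetric Boolean function of $\ell$ bits there is a random polynomial over $\F_2$, of degree $O(\sqrt{\ell\log(1/\epsilon)})$, that errs at each input with probability at most $\epsilon$. Substitute such polynomials in \eqref{eq:lagrange}, with $\epsilon=k^{-6}$, and call the result $\tilde\bX$. Then $\Pr(\tilde\bX\ne\hat\bX)\le k^{-2}$. Define
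\[
G(\bX)=\big(\tilde X_i,\ s_i(\bar X_i-\tilde X_i)\big)_{i=1}^{\ell}.
\]
Multiplication in $\F_k$ is bilinear over $\F_2$, and each product has $t$ factors of degree $O(\sqrt{\ell t})$. So every binary coordinate of $G$ has degree at most $C_1t^{3/2}\sqrt\ell$, for an absolute constant $C_1\ge1$.

Adding the two entries of the $i$th pair gives $X_i$ whenever $i\in I$, so the distortion is zero. The string $G(\bX)$ has $2t\ell\le2k^2$ bits, and it equals $(\hat X_i,0)_{i=1}^\ell$ except with probability at most $k^{-2}$. Fano's inequality and \eqref{eq:rs} give
\[
H(G(\bX))\le H(\hat\bX)+3\le t\ell/2+5t.
\]
Take $\ell=\lfloor d^2/(C_1^2t^3)\rfloor$, which is at most $k$. If $\ell\ge1$, Lemma~\ref{lem:hash} bounds the redundancy by $5t/\ell\le10C_1^2t^4/d^2$. If $\ell=0$, recover the labels losslessly with queries of degree one. The redundancy is then $H(X)-t/2=1\le C_1^2t^3/d^2$.

\paragraph{Queries on at most $\Delta$ elements}
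We adapt the random ordering argument of Paturi, Pudl\'ak and Zane \cite{PPZ}. Fix the seed, and let $e_i=\Pr(X_i\notin\{\hat X_i,*\})$. Call $i$ \emph{critical} for a label vector if replacing its $i$th label by $*$ changes the answer string.

Consider the event that $X_i=\hat X_i$ and $i$ is not critical. On this event the replacement is injective, because the unchanged answers determine the old label. It multiplies probabilities by $k$, and its image lies in $\{X_i=*\}$. The event therefore has probability at most $1/(2k)$, and
\[
\Pr(i\text{ is critical})\ge\frac12-e_i-\frac1{2k}\ge\frac14-e_i.
\]

Reveal the labels in an independent uniformly random order. If $i$ is critical, consider the first query whose answer changes under the replacement. With probability at least $1/\Delta$, all its other elements come before $i$. In that case $\bY$ and the earlier labels rule out $X_i=*$. Thus, given $\bY$, the order and the earlier labels, the indicator of $\{X_i=*\}$ has entropy at most $1-(\frac14-e_i)/\Delta$. Given this indicator and $\bY$, Fano's inequality bounds the entropy of $X_i$ by $H(e_i)+e_it$.

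Sum over $i$ by the chain rule, and average over the seed. For distortion at most $\eta\le\frac12$, concavity gives
\[
H(\bX\mid\bY,U)\le n\Big(1-\frac{1/4-\eta}{\Delta}+H(\eta)+\eta t\Big).
\]
Since $m\ge H(\bX)-H(\bX\mid\bY,U)$ and $H(\bX)=n(1+t/2)$, letting $\eta\to0$ shows that the rate is at least $t/2+1/(4\Delta)$. This completes the proof of Theorem~\ref{thm:outliers}. \hfill$\square$

\end{document}
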